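\documentclass[peerreview,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\fq}{{\mathbb F}_q}
\newcommand{\EE}{\mathbb E}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\gd}{\delta}
\newcommand{\gep}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{hyp}{Hypothesis H}

\begin{document}

\title{The Price of Efficient Decoding for Index Coding With Coded Side Information at High Noise}
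\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In index coding with coded side information, one broadcast serves several users who hold and request linear combinations of $n$ packets. Byrne and Calderini studied this problem over a noisy channel and left open the design of efficient error-correcting decoders. We determine the best guarantee that such decoders can give at high noise, for scalar packets over a fixed field $\fq$ and adversarial Hamming errors, under a standard complexity assumption.

Suppose that some code for an instance corrects a fraction $(q-1+a)/(2q)$ of errors, where $0<a<1$. We show that a linear code of constant rate then corrects, in polynomial time, any fixed fraction below $(q-1+a^*)/(2q)$, where $a^*=a/(2-a)$. If one-way functions secure against circuits exist, then for every $q$ and $a$ this is best possible in the worst case, even among non-linear codes with arbitrary encoders. For example, there are then binary instances in which uncoded transmission corrects a fraction $3/8-\gep$ of errors, while no code at all corrects a fraction $1/3+\gep$ with decoders of size polynomial in $n$. When the number of errors is at least a large multiple of $n$ and at most polynomial in $n$, efficient decoding thus lengthens the optimal binary code by a worst-case factor of exactly $9/8$. The assumption actually used, that some disjoint pair of sets in NP/poly cannot be separated by polynomial-size circuits, is also necessary for any such loss.
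\end{abstract}

\section{Introduction}

Index coding, due to Birk and Kol \cite{BK}, asks how short a broadcast can be when every receiver already holds part of the sender's data. For linear codes the answer is a min-rank \cite{BBJK}. Shum, Dai and Sung \cite{shum} allowed the cached and requested packets to be linear combinations of the data, a model now also studied as linear computation broadcast \cite{YJ}. Dau, Skachek and Chee \cite{DSC} allowed the broadcast to be corrupted. Byrne and Calderini \cite{BC} combined the two extensions, bounded the optimal length of an error-correcting index code, and gave a syndrome decoder. That decoder searches a coset for a word of low weight, and their paper closes by naming efficient error-correcting decoding as an open problem.

One efficient scheme is always available: concatenate an optimal linear index code with an efficiently decodable classical code. If the field is large compared with the length, Reed--Solomon codes make this optimal among linear codes \cite{DSC,BC}. Over a fixed field $\fq$, however, concatenation is subject to the Plotkin bound. When the min-rank is large, it corrects at most a fraction of about $(q-1)/(2q)$ of errors. Side information may permit much more, because only data vectors that some user can confuse need distant codewords. We ask how much of this gain survives when the users must decode in polynomial time.

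Known hardness results do not answer this question. Some concern the task of \emph{finding} a good code: the min-rank is NP-hard to approximate within any constant factor \cite{CH}, and it is undecidable whether a given broadcast rate can be improved \cite{Chen}. They say nothing about the cost of using a code once it is known. Others show that \emph{some} linear codes are hard to decode, in the Hamming metric \cite{BMT}, even after preprocessing \cite{BN,FM,Regev}, and in the rank metric \cite{GJV}. A designer is free to avoid those codes. A lower bound for our question has to hold for every good code at once. The closest result of this kind that we know is that of Harsha, Ishai, Kilian, Nissim and Venkatesh \cite{HIKNV}. They build two-party functions from one-way permutations for which efficient protocols need more communication than unrestricted ones. Here all side information and all requests are linear, and the channel is the ordinary Hamming channel.

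\subsection{Our Contribution}

We work with scalar packets over a fixed field $\fq$, a sender that holds all $n$ packets, and adversarial Hamming errors. Each instance has an \emph{excess} $a\in[0,1]$, such that $(q-1+a)/(2q)$ is the supremum of the error fractions that its codes can correct (Theorem~\ref{th:opt}). We show that efficient decoding replaces $a$, in the worst case, by
$$a^*:=\frac{a}{2-a}.$$

First, every instance of excess $a$ has linear codes of length $O(n)$ that correct any fixed fraction below $(q-1+a^*)/(2q)$ in polynomial time (Theorem~\ref{th:dec}). This is unconditional. The decoder combines list decoding with a majority vote.

Second, no better guarantee is possible (Theorem~\ref{th:main}), provided that some disjoint pair of sets in NP/poly has no polynomial-size separator. This assumption follows from the existence of one-way functions. The hard instances have $O(n)$ users, and sending the data uncoded already corrects an almost optimal fraction of errors. The bound applies to all codes for these instances, with no restriction on the encoder and with unlimited preprocessing by the users. This is our main result.

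Together these determine the worst-case factor by which efficient decoding lengthens a $\gd$-error correcting code, for $\gd$ between a large multiple of $n$ and a polynomial in $n$ (Theorem~\ref{th:price}). For binary codes the factor is $9/8$ if the assumption holds, and $1$ if it fails. Table~\ref{tab} shows the extremal binary case.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Scheme & Fraction of errors & Length for $\gd$ errors\\
\hline
Concatenation (large min-rank) & $1/4$ & $4\gd$\\
Best guarantee with efficient decoders & $1/3$ & $3\gd$\\
Optimal code with unrestricted decoders & $3/8$ & $8\gd/3$\\
\hline
\end{tabular}
\caption{Binary instances of excess $1/2$, to first order in $\gd$. Optimality of the middle row is conditional.}\label{tab}
\end{table}

\section{Preliminaries}

Fix a prime power $q$ and a non-trivial additive character $\chi$ of $\fq$, and put $\theta:=1-1/q$ and $[n]:=\{1,\dots,n\}$. We write $|z|$ for the Hamming weight of a vector $z$, and $\wt(z)$ for $|z|$ divided by the length of $z$. Linear forms are row vectors. Any random element $\zeta$ of $\fq$ satisfies
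\begin{equation}\label{eq:nz}
\Pr(\zeta\ne0)=\theta-\frac1q\sum_{\beta\in\fq^\times}\EE\,\chi(\beta\zeta).
\end{equation}
For $w\in[0,1]$, let $\cD_w$ be the distribution of a vector with independent coordinates, each of which is zero with probability $1-w$ and otherwise uniform in $\fq^\times$. Then
\begin{equation}\label{eq:noise}
\EE_{z\sim\cD_w}\chi(vz)=\lambda(w)^{|v|},\qquad\text{where }\lambda(w):=1-w/\theta .
\end{equation}

For $Y\in\fq^N$, let $[Y]$ be the real $N\times q$ array whose $j$th row is the indicator vector of the symbol $Y_j$. We use the standard inner product of arrays divided by $N$, so that
$$\langle[Y],[Y']\rangle=1-\wt(Y-Y').$$
Let $\Delta_N$ be the convex hull of these arrays. Its elements have squared norms in $[1/q,1]$ and inner products in $[0,1]$. The \emph{spectrum} of a map $F:\fq^n\to\Delta_N$ is the function $p(v):=\|\EE_XF(X)\chi(-vX)\|^2$, where $X$ is uniform. We have
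\begin{equation}\label{eq:spec}
\EE_X\langle F(X+z),F(X)\rangle=\sum_vp(v)\chi(vz),\qquad p(0)\ge\frac1q,
\end{equation}
by Parseval's identity and because $\EE_XF(X)\in\Delta_N$.

Hoeffding's inequality says that the mean of $h$ independent variables in $[0,1]$ differs from its expectation by more than $\xi$ with probability at most $2e^{-2\xi^2h}$. For character values we apply it to the real and imaginary parts. We also need the following standard consequence of the bounded differences inequality \cite{McD}.

\begin{lemma}\label{lem:blow}
Let $\beta,\xi>0$ and let $M$ be sufficiently large. If $S\subset\fq^M$ has at least $\beta q^M$ elements, then all but a fraction $\xi$ of $\fq^M$ lies within relative distance $\xi$ of $S$.
\end{lemma}

Circuits are Boolean, with a fixed encoding of the elements of $\fq$. A set of binary strings is in NP/poly if it is accepted by nondeterministic circuits of polynomial size. Our assumption is the non-uniform version of the existence of an inseparable disjoint NP pair \cite{GS88}.

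\begin{hyp}
There are disjoint sets $A_0,A_1$ in NP/poly such that no family of polynomial-size circuits outputs $0$ on all of $A_0$ and $1$ on all of $A_1$.
\end{hyp}

\begin{remark}
Hypothesis H holds if $\mathrm{NP}\cap\mathrm{coNP}\not\subset\mathrm{P/poly}$. It also holds if there is a one-way function secure against polynomial-size circuits, by the argument behind Naor's commitment scheme \cite{Naor}. In that case there is a pseudorandom generator from $\ell$ to $3\ell$ bits \cite{HILL}. Let $A_0$ be its image. By counting, at each length some translate $A_1$ of $A_0$ is disjoint from $A_0$. A separator would distinguish the generator or its translate from the uniform distribution.
\end{remark}

\section{Error Correction With Coded Side Information}

\subsection{The Model}

We use the model of \cite{BC}, with packets of length one and a sender that holds the data $X\in\fq^n$. An \emph{instance} $\cI$ has $m\geq1$ users. User $i$ knows $V^{(i)}X$ and requests $R_iX$. Here $V^{(i)}\in\fq^{d_i\times n}$ has rank $d_i$, and the form $R_i$ is not in its row space $\cX^{(i)}$. Put
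$$\cZ^{(i)}:=\{z\in\fq^n:V^{(i)}z=0,\ R_iz\ne0\},\qquad\cZ:=\bigcup_{i\in[m]}\cZ^{(i)}.$$
Two data vectors are \emph{confusable} if their difference lies in $\cZ$.

\begin{definition}
A map $E:\fq^n\to\fq^N$ is a \emph{$\gd$-error correcting index code} for $\cI$, or an $(\cI,\gd)$-ECIC, of length $N$ if there are decoders $D_1,\dots,D_m$ such that
$$D_i(Y,V^{(i)}X)=R_iX\quad\text{whenever }|Y-E(X)|\le\gd .$$
It has \emph{decoders of size $s$} if each $D_i$ can be taken to be a circuit of size at most $s$. We write $\cN(\cI,\gd)$ for the least length of a linear $(\cI,\gd)$-ECIC, and $\cN^*(\cI,\gd)$ for the least length of an arbitrary one.
\end{definition}

The circuits may depend in any way on the instance, the code and the user. Two Hamming balls of radius $\gd$ meet exactly when their centres are at distance at most $2\gd$. Hence, as in \cite[Section IV]{BC}, $E$ is an $(\cI,\gd)$-ECIC if and only if
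\begin{equation}\label{eq:crit}
|E(X+z)-E(X)|\ge2\gd+1\quad\text{for all }X\in\fq^n,\ z\in\cZ .
\end{equation}

\subsection{The Optimal Length at High Noise}

\begin{definition}
For $a\in[0,1]$ put $\rho(a):=\theta+a/q$. The \emph{excess} of $\cI$ is the number $a\in[0,1]$ for which $\rho(a)$ equals
$$\rho_\cI:=\max_\pi\ \min_{z\in\cZ}\ \Pr_{v\sim\pi}(vz\ne0),$$
where $\pi$ ranges over the probability distributions on linear forms.
\end{definition}

The uniform distribution shows that $\rho_\cI\ge\theta$, so the excess is well defined. The next result adapts the usual Plotkin--Delsarte argument \cite{Del}; see \cite{FCC} for a related bound on function-correcting codes. It serves as our benchmark.

\begin{theorem}\label{th:opt}
Let $\cI$ be an instance.
\begin{enumerate}
\item Every $(\cI,\gd)$-ECIC of length $N$ satisfies $2\gd+1\le\rho_\cI N$.
\item If $\xi>0$ and $N\ge2n\ln q/\xi^2$, there is $L\in\fq^{N\times n}$ with $\wt(Lz)\ge\rho_\cI-\xi$ for all $z\in\cZ$.
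\end{enumerate}
In particular, $\cN(\cI,\gd)$ and $\cN^*(\cI,\gd)$ are both $(1+o(1))\,2\gd/\rho_\cI$ as $\gd/n\to\infty$, uniformly in $\cI$.
\end{theorem}

\begin{proof}
Let $p$ be the spectrum of $X\mapsto[E(X)]$. Its total mass is $1$. By \eqref{eq:spec} and \eqref{eq:crit},
$$\sum_vp(v)(1-\chi(vz))\ge(2\gd+1)/N\quad\text{for all }z\in\cZ.$$
Average this over the non-zero multiples of $z$, which also lie in $\cZ$. The result is $\sum_{v:vz\ne0}p(v)/\theta\ge(2\gd+1)/N$. Since $p(0)\ge1/q$, the numbers $p(v)/\theta$ with $v\ne0$ sum to at most $1$. Placing the remaining mass on $v=0$ gives a distribution $\pi$, and 1) follows.

For 2), draw the rows of $L$ independently from an optimal $\pi$. The probability that some $z$ violates the bound is at most $2q^ne^{-2\xi^2N}<1$.
\end{proof}

\section{Efficient Decoding of Index Codes}\label{sec:dec}

We will append a list-decodable code to the matrix of Theorem~\ref{th:opt}. The following is well known (cf. \cite{GS00}), and we include a proof in the form that we need.

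\begin{lemma}\label{lem:list}
For every $\xi\in(0,\theta)$ there is a constant $B$ with the following property. For all $n$ and all $N\ge Bn$ there is $G\in\fq^{N\times n}$ such that $\wt(GX)\ge\theta-\xi$ for $X\ne0$, and such that, given $Y$, all $X$ with $\wt(Y-GX)\le\theta-\xi$ can be listed in time polynomial in $N$.
\end{lemma}

\begin{proof}
Put $\zeta=\xi/4$, and let $e$ be least such that $Q=q^e$ satisfies $\zeta^4Qe/4\ge n$. Take the Reed--Solomon code of length $Q$ over $\mathbb F_Q$ given by the polynomials of degree at most $\zeta^4Q/4$. Concatenate it with an $\fq$-linear inner code of dimension $e$, length $O(e)$ and relative distance at least $\theta-\zeta^2/2$, which exists by the Gilbert--Varshamov bound. The result has dimension at least $n$, length $N_0=O(n)$ and relative distance at least $\theta-\zeta$.

Suppose that a fraction at most $\theta-2\zeta$ of a codeword is corrupted. Then at least $\zeta Q$ of the inner blocks have error fraction at most $\theta-\zeta$. By the Johnson bound, each block has at most $2/\zeta^2$ inner codewords within that radius, and we find them by enumeration. This gives at most $2Q/\zeta^2$ points of $\mathbb F_Q^2$. From $h$ points, the Guruswami--Sudan algorithm \cite{GS99} finds all polynomials of degree at most $d$ passing through more than $\sqrt{dh}$ of them, in time polynomial in $h$ and $Q$. Here $\sqrt{dh}<\zeta Q$, so it finds the transmitted polynomial.

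Finally, pass to a subcode of dimension $n$, repeat it $\lfloor N/N_0\rfloor$ times and pad with zeros. If $N\ge N_0/\zeta$, the relative distance is at least $\theta-\xi$. Moreover, an error fraction of at most $\theta-\xi$ leaves some copy with error fraction at most $\theta-2\zeta$, so it suffices to decode every copy.
\end{proof}

\begin{theorem}\label{th:dec}
For every $\gep\in(0,1/4)$ there is a constant $B=B(q,\gep)$ with the following property. Let $\cI$ have excess $a$, let $N\ge Bn$, and let $\gd\le(\rho(a^*)/2-\gep)N$. Then there is a linear $(\cI,\gd)$-ECIC of length $N$ that every user, given a description of the code, can decode in time polynomial in $N$.
\end{theorem}

\begin{proof}
Put $\varphi=1/(2-a)$. Direct calculation gives
\begin{equation}\label{eq:bal}
\rho(a^*)=\varphi\rho(a)+(1-\varphi)\theta=\varphi a+2(1-\varphi)\theta .
\end{equation}
Let $\xi$ be small in terms of $q$ and $\gep$. The constants in $O(\xi)$ below depend only on $q$. Put $N_1=\lfloor(\varphi-\xi)N\rfloor$ and $N_2=N-N_1\ge\xi N$. If $B$ is large, we may take $L\in\fq^{N_1\times n}$ from Theorem~\ref{th:opt} and $G\in\fq^{N_2\times n}$ from Lemma~\ref{lem:list}, both with parameter $\xi$. Let $E(X)=(LX,GX)$. By the first equality in \eqref{eq:bal}, $\wt(E(z))\ge\rho(a^*)-O(\xi)>2\gd/N$ for $z\in\cZ$. So $E$ is an $(\cI,\gd)$-ECIC.

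Call a row $v$ of $L$ a \emph{voter} for User $i$ if $v\in\beta R_i+\cX^{(i)}$ for some $\beta\ne0$. The symbol $vX$ then determines $R_iX$, given $V^{(i)}X$. Let $z$ be uniform subject to $V^{(i)}z=0$ and $R_iz=1$. If $v$ is not a voter, then $vz$ is either identically zero or uniform on $\fq$. Hence the fraction $a_i$ of voters satisfies
$$\rho(a)-\xi\le\EE\,\wt(Lz)\le a_i+(1-a_i)\theta=\rho(a_i).$$
So $a_i\ge a-q\xi$, and there are at least $(\varphi a-O(\xi))N$ voters. User $i$ decodes the received word $Y=(Y_1,Y_2)$ as follows.

\smallskip
\noindent{\bf Step I:} List all $X'$ with $\wt(Y_2-GX')\le\theta-\xi$.

\noindent{\bf Step II:} If a listed $X'$ satisfies $V^{(i)}X'=V^{(i)}X$ and $|Y-E(X')|\le\gd$, output $R_iX'$.

\noindent{\bf Step III:} Otherwise, compute an estimate of $R_iX$ from the received symbol of each voter, and output the majority value.
\smallskip

An output in Step II is correct by \eqref{eq:crit}. If Step III is reached, then $X$ was not listed, so $Y_2$ contains more than $(\theta-\xi)N_2$ errors. By the second equality in \eqref{eq:bal}, the number of errors in $Y_1$ is then less than
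$$\gd-(\theta-\xi)N_2\le(\varphi a/2-\gep+O(\xi))N .$$
This is less than half the number of voters, so the majority is correct.
\end{proof}

Steps I and II are the familiar use of list decoding to perform unique decoding, as in \cite{GI}. Step III exploits the fact that an adversary who defeats them has few errors left. The next example shows where the loss arises.

\begin{example}\label{ex}
Let $q=2$ and $n=2k$. Let $C<\mathbb F_2^k$ be a code with a linear form $r$, such that all $c\in C$ with $r(c)=1$ have relative weight about $1/2$. Consider a user who requests the first packet and whose matrix $V$ has kernel $\{(r(c)\mathbf1,c):c\in C\}$, where $\mathbf1$ is the all-one vector. Confusable vectors differ in about $3n/4$ places, so uncoded transmission corrects about $3n/8$ errors. Yet $n/4$ errors produce a tied vote on the first half of the data, and a few more on the second half leave the user with a decoding problem for $C$.

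For this user alone, the sender would simply repeat the requested packet. To obtain a lower bound we need a set of users for which every other code has the same weakness.
\end{example}

\section{Limits on Efficient Decoding}

We now show that the guarantee of Theorem~\ref{th:dec} cannot be improved.

\begin{theorem}\label{th:main}
Assume Hypothesis H. Let $a\in(0,1)$, $\gep>0$ and $b\ge1$. There are instances $\cI$ over $\fq$, with $n$ arbitrarily large and with $O(n)$ users, such that:
\begin{enumerate}
\item $\wt(z)\ge\rho(a)-\gep$ for all $z\in\cZ$, and $|\rho_\cI-\rho(a)|\le\gep$;
\item no $(\cI,\gd)$-ECIC, linear or not, of any length $N$ with $\gd\ge(\rho(a^*)/2+\gep)N$ has decoders of size $n^b$.
\end{enumerate}
\end{theorem}

The proof has three ingredients. The first is a pair $(C,r)$ as in Example~\ref{ex} that is hard to decode even from very little noise. The second is a geometric lemma, which finds in any code two distant data vectors whose encodings, after local averaging, are both close to one received word. The third is a choice of users that makes these local averages stable under small changes of the data. We then fix the received word and pass the hard problem to a decoder through its \emph{side information}. The reduction therefore never runs the encoder.

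\subsection{A Hard Decoding Problem}

\begin{proposition}\label{prop:hard}
Assume Hypothesis H, and let $\eta\in(0,\theta)$ and $b\ge1$. There are arbitrarily large $k$, subspaces $C<\fq^k$ and linear forms $r$ on $C$ such that:
\begin{enumerate}
\item $\wt(c)\ge\theta-\eta$ for every $c\in C$ with $r(c)\ne0$;
\item no circuit of size $k^b$ maps $c+e$ to $r(c)$ for all $c\in C$ with $r(c)\in\{0,1\}$ and all $e\in\fq^k$ with $\wt(e)\le\eta$.
\end{enumerate}
\end{proposition}

The proof linearizes a formula and controls sums of a few assignments. This is in the spirit of satisfiability in superposition \cite{KS} and of the use of tensor codes in \cite{AK}. The restriction step for multilinear forms is from \cite{Lovett}.

Fix an input length $\ell$. From the circuits for $A_0$ and $A_1$ we obtain a 3-CNF formula $\Phi$ in $h=\ell^{O(1)}$ variables, including $x=(x_1,\dots,x_\ell)$ and one further variable $s$. A value of $(x,s)$ extends to a satisfying assignment of $\Phi$ if and only if $x\in A_s$. As $A_0$ and $A_1$ are disjoint, $x$ determines $s$ among the satisfying assignments.

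Let $\cP_d$ be the span of the functions $\{0,1\}^h\to\fq$ that depend on at most $d$ variables. We regard $s$ as an element of $\cP_1$. For an assignment $\alpha$ to a set $I$ of variables, let $1_\alpha\in\cP_{|I|}$ be its indicator function. Given a linear functional $\mu$ on $\cP_D$ and a set $I$ with $|I|\le D$, call $\alpha$ an \emph{atom} on $I$ if $\mu(1_\alpha)\ne0$. We say that $\mu$ is \emph{admissible} if no atom falsifies a clause of $\Phi$. We say that it is \emph{null} if there are no atoms on subsets of $\{x_1,\dots,x_\ell\}$, the empty set included. Both conditions are linear in $\mu$.

\begin{lemma}\label{lem:atoms}
Let $K\ge3$ and $D\ge K^2$. If $\mu$ is admissible and null and $\mu(s)\ne0$, then some set of at most $K^2$ variables carries at least $K$ atoms.
\end{lemma}

\begin{proof}
Suppose not. The value $\mu(1_\alpha)$ is the sum of the values at the extensions of $\alpha$ to any larger set of at most $D$ variables. So every atom extends to an atom. Start from $I=\{s\}$, which carries an atom. As long as possible, add at most $K$ variables to $I$ so that the number of atoms increases. This stops after at most $K-2$ steps, with $|I|\le(K-1)^2$ and fewer than $K$ atoms on $I$.

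Now let $J$ be any set of at most $K$ variables. Each atom $\alpha$ on $I$ has exactly one extension to an atom on $I\cup J$, and there are no other atoms on $I\cup J$. Taking for $J$ the single variables defines a full assignment $\omega_\alpha$ extending $\alpha$. For general $J$, the atom extending $\alpha$ restricts to an atom on $I\cup\{j\}$ for each $j\in J$, since no other atom can cancel it. It therefore agrees with $\omega_\alpha$. Thus
\begin{equation}\label{eq:super}
\mu(f)=\sum_\alpha\mu(1_\alpha)f(\omega_\alpha)
\end{equation}
for every function $f$ of the variables in $I\cup J$, the sum being over the atoms on $I$.

Taking for $J$ the variables of a clause, we see that each $\omega_\alpha$ satisfies $\Phi$. Group the $\omega_\alpha$ according to their value of $x$. Each group is distinguished from all the others by fewer than $K$ of the variables $x_j$. Since $\mu$ is null, \eqref{eq:super} shows that the coefficients $\mu(1_\alpha)$ sum to zero in each group. But $s$ is constant on each group, so \eqref{eq:super} gives $\mu(s)=0$. This is a contradiction.
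\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Choose $g\ge2$ with $(1-\frac1{2q})^g\le\eta$, and then $K\ge3$ with $(1-\theta^{g-1})^K\le\eta/2$. Put $d=K^2$, $D=gd$ and $\xi=\min\{\frac\eta{2g},\frac1{2q}\}$. These constants do not depend on $\ell$. By Hoeffding's inequality and a union bound, there is a multiset $\cS\subset\cP_d$ of size $\Theta(\dim\cP_d)$ such that $|\EE_{f\in\cS}\chi(\psi(f))|\le\xi$ for every non-zero linear form $\psi$ on $\cP_d$. Put $k=|\cS|^g$, so that $\ell\le k\le\ell^{O(1)}$. To a functional $\mu$ on $\cP_D$ associate the word
$$\Omega(\mu):=\big(\mu(f_1f_2\cdots f_g)\big)_{(f_1,\dots,f_g)\in\cS^g}\in\fq^k .$$

Let $\mathrm{ev}_\omega$ be evaluation at a full assignment $\omega$. By \eqref{eq:nz}, $f(\omega)\neq0$ for at most a fraction $\theta+\xi$ of the $f\in\cS$. Hence $\wt(\Omega(\mathrm{ev}_\omega))\le\eta$.

Next let $\mu$ be admissible and null with $\mu(s)\ne0$. Let $\alpha_1,\dots,\alpha_K$ be distinct atoms on one set of at most $d$ variables, as given by Lemma~\ref{lem:atoms}. For $\beta\ne0$ consider $\EE\,\chi(\beta\mu(f_1\cdots f_g))$, with the $f_j$ independent and uniform in $\cS$. Replace the $f_j$, one at a time, by uniform elements of $\cP_d$. This changes the expectation by at most $g\xi\le\eta/2$.

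Then restrict the $f_j$, one at a time, to the span of $1_{\alpha_1},\dots,1_{\alpha_K}$. This cannot decrease the expectation. Indeed, with the other factors fixed, the mean over a subspace is $1$ if the resulting linear form vanishes on that subspace, and $0$ otherwise. After the restriction we have
$$\mu(f_1\cdots f_g)=\sum_{i=1}^K\mu(1_{\alpha_i})\prod_{j=1}^gf_{ji}$$
with independent uniform $f_{ji}\in\fq$, and the expectation equals $(1-\theta^{g-1})^K\le\eta/2$. By \eqref{eq:nz} we conclude that $\wt(\Omega(\mu))\ge\theta-\eta$.

Let $C$ be the image under $\Omega$ of the admissible null functionals, and put $r(\Omega(\mu)):=\mu(s)$. The bound just proved shows that $r$ is well defined and that 1) holds.

Suppose that a circuit as in 2) exists. Given $x\in\{0,1\}^\ell$, use Gaussian elimination to find an admissible $\mu_x$ that satisfies $\mu_x(s)=0$ and $\mu_x(1_\alpha)=1_\alpha(x)$ for all assignments $\alpha$ to at most $D$ of $x_1,\dots,x_\ell$. If there is none, then $x\notin A_0$, and we output $1$. Otherwise we apply the circuit to $-\Omega(\mu_x)$. If $x\in A_0\cup A_1$ and $\omega$ is a satisfying assignment extending $x$, then $\mathrm{ev}_\omega-\mu_x$ is admissible and null, and
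$$-\Omega(\mu_x)=\Omega(\mathrm{ev}_\omega-\mu_x)-\Omega(\mathrm{ev}_\omega).$$
The circuit therefore returns $s(\omega)$. This separates $A_0$ from $A_1$ at length $\ell$ in size $\ell^{O(1)}$. By Hypothesis H, that is impossible for infinitely many $\ell$.
\end{proof}

\subsection{A Received Word Close to Two Distant Data Vectors}

The value $a^*$ enters the lower bound through the next lemma.

\begin{lemma}\label{lem:pair}
Let $a,\gep\in(0,1)$, let $M$ be sufficiently large in terms of $q,a,\gep$, and let $N\ge\gep^{-2}$. Suppose that $F:\fq^M\to\Delta_N$ satisfies
$$\langle F(x),F(x')\rangle\le1-\rho(a^*)\quad\text{whenever }\wt(x-x')\ge\rho(a)-\gep .$$
Then there are $x_0,x_1\in\fq^M$ with $\wt(x_1-x_0)\ge a-\gep$, and a word $Y\in\fq^N$, such that
$$\langle F(x_s),[Y]\rangle\ge1-\rho(a^*)/2-2\gep\quad\text{for }s=0,1 .$$
\end{lemma}

\begin{proof}
Below, $o(1)$ refers to $M\to\infty$ and is uniform in $N$ and $F$. We first make the norms nearly equal. There is a set $S\subset\fq^M$ of density at least $\gep/2$ on which $\|F(x)\|^2$ varies by at most $\gep$. For each $x$ let $\tilde x$ be a nearest point of $S$. Let $p$ be the spectrum of $x\mapsto F(\tilde x)$, and put $\Psi(\lambda)=\sum_vp(v)\lambda^{|v|}$.

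Let $x$ be uniform and let $x'=x+z$ with $z\sim\cD_w$. By \eqref{eq:noise} and \eqref{eq:spec},
$$\EE\langle F(\tilde x),F(\tilde x')\rangle=\Psi(\lambda(w)).$$
By Lemma~\ref{lem:blow} and Hoeffding's inequality, $\wt(\tilde x-\tilde x')\ge w-\gep$ with probability $1-o(1)$. Put
$$\lambda_1=\lambda(a)=1-\frac{aq}{q-1},\qquad\lambda_2=\lambda(\rho(a))=-\frac a{q-1},\qquad\Lambda=\frac{1+\lambda_1}{|\lambda_2|}>0 .$$
Taking $w=\rho(a)$, the hypothesis gives $\Psi(\lambda_2)\le(1-a^*)/q+o(1)$.

We claim that $1+\lambda_1^j+\Lambda\lambda_2^j\ge0$ for all $j\ge1$. This is clear for even $j$. For odd $j$ it reads
$$1+\lambda_1^j\ge(1+\lambda_1)|\lambda_2|^{j-1},$$
with equality at $j=1$. Let $j\ge3$. If $\lambda_1\le0$, the left side is at least $1+\lambda_1$. If $\lambda_1>0$, the right side is at most $(2-a)a\le1$. This proves the claim.

It follows that $\Psi(1)+\Psi(\lambda_1)+\Lambda\Psi(\lambda_2)\ge(2+\Lambda)p(0)\ge(2+\Lambda)/q$. Since $\Lambda a^*=q-1-a^*$, we obtain
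$$\Psi(1)+\Psi(\lambda_1)\ge\frac{2+\Lambda a^*}q-o(1)=2-\rho(a^*)-o(1).$$
The left side is the mean of $\langle F(\tilde x),F(\tilde x)+F(\tilde x')\rangle\le2$ when $w=a$. So for large $M$ there are $x_0,x_1\in S$ with $\wt(x_1-x_0)\ge a-\gep$ and
$$\langle F(x_0),F(x_0)+F(x_1)\rangle\ge2-\rho(a^*)-\gep .$$
As both points lie in $S$, the midpoint $(F(x_0)+F(x_1))/2$ has inner product at least $1-\rho(a^*)/2-\gep$ with each of $F(x_0)$ and $F(x_1)$.

The rows of the midpoint are probability vectors. Draw the symbols of $Y$ independently from them. Each $\langle F(x_s),[Y]\rangle$ has variance at most $1/(4N)$, so it falls more than $\gep$ below its mean with probability at most $1/4$. Some $Y$ therefore satisfies both inequalities.
\end{proof}

\subsection{Construction of the Instance}

We prove Theorem~\ref{th:main} with $4\gep$ in place of $\gep$, which is equivalent. We may assume that $\gep<\min\{a,1/8\}$. Fix $M$ so large that Lemma~\ref{lem:pair} applies and that the following hold.
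\begin{itemize}
\item[(M1)] A vector $z\sim\cD_{\rho(a)}$ in $\fq^M$ has $\wt(z)\ge\rho(a)-\gep$ with probability at least $1-\gep$.
\item[(M2)] Every subset of $\fq^M$ of density at least $q^{-1/\gep^2}$ contains two points at relative distance at least $1-\gep$.
\end{itemize}
Property (M2) follows from Lemma~\ref{lem:blow}, because for some $x$ both $x$ and $x+\mathbf1$ are within relative distance $\gep/2$ of the subset. Next put
$$T=\lceil48q^{2M}/\gep^2\rceil,\qquad\eta=\gep/T^3,$$
and take $k$, $C$ and $r$ from Proposition~\ref{prop:hard}, with this $\eta$, the exponent $b+3$, and $k$ large. Note that $r\ne0$ by part 2) of the proposition.

Let $\cW=(\fq^k)^M$, whose vectors consist of $M$ blocks of length $k$. For $x\in\fq^M$ let $\bar x\in\cW$ have $j$th block $x_j\mathbf1$. For $u\in\fq^M$ and $c\in\fq^k$, let $c^u\in\cW$ have $j$th block $c$ if $u_j=0$, and $0$ otherwise. Choose $\nu_1,\dots,\nu_T\in\cW$ with disjoint supports and with relative weights in $[\gep/(2T),\gep/T]$. Every vector in their span $J$ has relative weight at most $\gep$.

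A \emph{template} is a subspace $\cK<\cW$ together with a linear form $r_\cK$ on it, of one of two types.
\begin{itemize}
\item \emph{Type I}, for each $z\in\fq^M$ with $\wt(z)\ge\rho(a)-\gep$. The space $\cK$ consists of the vectors $\beta\bar z+\nu$ with $\beta\in\fq$ and $\nu\in J$. The value of $r_\cK$ is $\beta$.
\item \emph{Type II}, for each $u\in\fq^M$ with $\wt(u)\ge a-\gep$. The space $\cK$ consists of the vectors $r(c)\bar u+c^u+\nu$ with $c\in C$ and $\nu\in J$. The value of $r_\cK$ is $r(c)$.
\end{itemize}
In both cases, a vector with non-zero value has relative weight at least $\rho(a)-3\gep$. For Type II this holds because the weight is at least $\wt(u)+(1-\wt(u))(\theta-\eta)-\gep$. In particular, $r_\cK$ is well defined.

We now place many random copies of the templates in $\fq^n$. Let $P$ be a random $n\times Mk$ matrix with independent rows, each a uniform non-zero multiple of a uniform unit vector. For each $w\in\cW$, the vector $Pw$ has distribution $\cD_{\wt(w)}$. Take $n=B_1k$ and $m_0=B_2n$, for sufficiently large integer constants $B_1$ and $B_2$. There are matrices $P_1,\dots,P_{m_0}$ such that
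\begin{align}
|\wt(P_iw)-\wt(w)|&\le\gep&&\text{for all }i\in[m_0],\ w\in\cW,\label{eq:P1}\\
\Big|\frac1{m_0}\sum_i\chi(vP_iw)-\lambda(\wt(w))^{|v|}\Big|&\le\frac1T&&\text{for all }v\in\fq^n,\ w\in\cW.\label{eq:P2}
\end{align}
Indeed, independent copies of $P$ violate these conditions with probability at most $2m_0q^{Mk}e^{-2\gep^2n}+4q^{n+Mk}e^{-m_0/(8T^2)}$, which is less than $1$ for large $k$.

The instance $\cI$ has one user for each $i\in[m_0]$ and each template $\cK$. Its matrix $V$ has kernel $P_i\cK$, and its request $R$ is any linear form with $RP_iw=r_\cK(w)$ for all $w\in\cK$. Such a form exists because, by \eqref{eq:P1}, $r_\cK(w)\ne0$ implies $\wt(P_iw)\ge\rho(a)-4\gep>0$. It does not vanish on the kernel of $V$, since $r_\cK\ne0$. There are at most $2q^Mm_0=O(n)$ users.

The space $J$ is what allows us to treat non-linear codes. Adding $P_i\nu_j$ to the data changes neither the side information nor the request of a user with index $i$, so we may average the encoder over these shifts. The average is insensitive to any fixed perturbation of very small weight.

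\begin{lemma}\label{lem:smooth}
Let $E:\fq^n\to\fq^N$ be any map, and put
$$F_i(X):=\frac1T\sum_{j=1}^T[E(X+P_i\nu_j)]\in\Delta_N .$$
Let $w\in\cW$ have $\wt(w)\le\eta$. If $i\in[m_0]$ and $U\in\fq^n$ are uniform and independent, then
$$\EE\,\|F_i(U+P_iw)-F_i(U)\|^2\le12/T .$$
\end{lemma}

\begin{proof}
Let $p$ be the spectrum of $X\mapsto[E(X)]$, and put $S_i(v)=\frac1T\sum_j\chi(vP_i\nu_j)$. By Parseval's identity, the left side equals
$$\sum_vp(v)\,\EE_i\big(|S_i(v)|^2\,|\chi(vP_iw)-1|^2\big).$$
As $p$ has total mass $1$, it suffices to bound each inner expectation by $12/T$.

Suppose that $|v|\ge T^2/\gep$. For $j\ne j'$ we have $0\le\lambda(\wt(\nu_j-\nu_{j'}))\le1-\gep/T$. Expanding the square and applying \eqref{eq:P2} gives
$$\EE_i|S_i(v)|^2\le2/T+(1-\gep/T)^{|v|}\le3/T.$$
The other factor is at most $4$.

Suppose instead that $|v|<T^2/\gep$. We have $|S_i(v)|\le1$ and $\lambda(\wt(w))\ge1-2\eta$, so \eqref{eq:P2} gives
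$$\EE_i|\chi(vP_iw)-1|^2\le2/T+2\big(1-(1-2\eta)^{|v|}\big)\le2/T+4\eta|v|\le6/T .\qedhere$$
\end{proof}

\subsection{The Reduction}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We have seen that $\wt(z)\ge\rho(a)-4\gep$ for all $z\in\cZ$. Taking $\pi$ uniform on the unit vectors gives $\rho_\cI\ge\rho(a)-4\gep$. Conversely, let $z\sim\cD_{\rho(a)}$ in $\fq^M$. By \eqref{eq:nz} and \eqref{eq:noise}, any linear form in $z$ is non-zero with probability at most $\theta(1+|\lambda(\rho(a))|)=\rho(a)$. By (M1), $P_1\bar z\in\cZ$ with probability at least $1-\gep$. Hence $(1-\gep)\rho_\cI\le\rho(a)$, and 1) follows.

For 2), suppose that $E$ is an $(\cI,\gd)$-ECIC of length $N$, with $\gd\ge(\rho(a^*)/2+4\gep)N$ and with decoders of size $n^b$. We will build a circuit that contradicts Proposition~\ref{prop:hard}. Note first that $N\ge\gep^{-2}$. Otherwise, by (M2), some fibre of $x\mapsto E(P_1\bar x)$ would contain two points that give confusable data for a user of Type I.

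\emph{Choosing a user and a received word.} Fix $i\in[m_0]$ and $U\in\fq^n$, and put $F(x)=F_i(U+P_i\bar x)$ for $x\in\fq^M$. Suppose that $\wt(x-x')\ge\rho(a)-\gep$. Then for all $j,j'$, the vectors $U+P_i(\bar x+\nu_j)$ and $U+P_i(\bar x'+\nu_{j'})$ are confusable for a user of Type I. Averaging \eqref{eq:crit} over $j$ and $j'$ gives
$$\langle F(x),F(x')\rangle\le1-2\gd/N\le1-\rho(a^*).$$
Let $x_0$, $x_1$ and $Y$ be given by Lemma~\ref{lem:pair}, and put $u=x_1-x_0$. Let $V$, $R$ and $D$ be the matrix, the request and the decoder of the Type II user with parameters $i$ and $u$. All of these depend only on $(i,U)$. For $\sigma\in\fq^k$ define
$$X^\sigma:=U+P_i(\bar x_0-\sigma^u),\qquad Q_{i,U}(\sigma):=D(Y,VX^\sigma)-RX^\sigma .$$
The word $Y$ is a constant and $X^\sigma$ is affine in $\sigma$. So $Q_{i,U}$ has a circuit of size $n^b+O(nk)$.

\emph{Correctness.} Fix $c\in C$ with $s:=r(c)\in\{0,1\}$, fix $e$ with $\wt(e)\le\eta$, and let $\sigma=c+e$. Call $(i,U)$ \emph{good} if
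$$\|F_i(U+P_i\bar x-P_ie^{u'})-F_i(U+P_i\bar x)\|\le\gep\quad\text{for all }x,u'\in\fq^M .$$
We have $\wt(e^{u'})\le\eta$, and for uniform $U$ the vector $U+P_i\bar x$ is uniform given $i$. By Lemma~\ref{lem:smooth}, Markov's inequality and a union bound, a uniform pair $(i,U)$ is good with probability at least $1-12q^{2M}/(T\gep^2)\ge3/4$.

Let $(i,U)$ be good, and consider the data vectors
$$X_j:=U+P_i(\bar x_s-e^u+\nu_j),\qquad j\in[T].$$
Since $x_s=x_0+su$, we have $X_j-X^\sigma=P_i(r(c)\bar u+c^u+\nu_j)$. By the definition of the Type II user,
$$VX_j=VX^\sigma\quad\text{and}\quad RX_j=RX^\sigma+s\quad\text{for all }j.$$
On the other hand, $\|[Y]\|=1$, so goodness and the choice of $Y$ give
$$\frac1T\sum_j\langle[E(X_j)],[Y]\rangle=\langle F_i(U+P_i\bar x_s-P_ie^u),[Y]\rangle\ge1-\rho(a^*)/2-3\gep .$$
Hence $|Y-E(X_j)|\le\gd$ for some $j$. The decoder is correct for this $X_j$, so $D(Y,VX^\sigma)=RX^\sigma+s$. That is, $Q_{i,U}(c+e)=r(c)$.

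\emph{Removing the randomness.} As in Adleman's argument \cite{Adl}, take the majority of $Q_{i,U}$ over $O(k)$ independent choices of $(i,U)$. For each pair $(c,e)$, the majority is wrong with probability less than $q^{-2k}$. Some choice is therefore correct for all pairs. Since $n=O(k)$, the resulting circuit has size $O(k^{b+2})$, which is less than $k^{b+3}$ for large $k$. This contradicts Proposition~\ref{prop:hard}.
\end{proof}

\section{The Optimal Length of an Efficiently Decodable Code}

We finally express these results in terms of length, and show that Hypothesis H cannot be weakened. Put
$$\Gamma_q:=\max_{0\le a\le1}\frac{\rho(a)}{\rho(a^*)}=\max_{0\le a\le1}\frac{(q-1+a)(2-a)}{(q-1)(2-a)+a}.$$
Then $\Gamma_q>1$ for every $q$, and the maximum is attained in $(0,1)$. For $q=2$ the ratio is $(1+a)(2-a)/2$, so $\Gamma_2=9/8$.

\begin{theorem}\label{th:price}
For every $\gep>0$ there is a constant $B=B(q,\gep)$ such that the following hold.
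\begin{enumerate}
\item For every instance $\cI$ and every $\gd\ge Bn$, there is a linear $(\cI,\gd)$-ECIC of length at most $(\Gamma_q+\gep)\cN^*(\cI,\gd)$ that can be decoded in polynomial time.
\item Assume Hypothesis H and let $b\ge2$. There are instances $\cI$, with $n$ arbitrarily large and $O(n)$ users, such that for $Bn\le\gd\le n^b$ no $(\cI,\gd)$-ECIC of length $N\le(\Gamma_q-\gep)\cN(\cI,\gd)$ has decoders of size $(n+N)^b$.
\item If Hypothesis H fails, there is a constant $b$ such that every linear $(\cI,\gd)$-ECIC of length $N$, for every $\cI$ and $\gd$, has decoders of size $(n+N)^b$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\xi$ be small in terms of $q$ and $\gep$, and let $B$ be large in terms of $q$ and $\xi$.

For 1), let $a$ be the excess of $\cI$, and apply Theorem~\ref{th:dec} with $N=\lceil\gd/(\rho(a^*)/2-\xi)\rceil$. The claim follows since $\cN^*(\cI,\gd)\ge2\gd/\rho(a)$ by Theorem~\ref{th:opt}.

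For 2), let $a$ attain $\Gamma_q$, and take $\cI$ from Theorem~\ref{th:main} with accuracy $\xi$ and exponent $b^2+1$. By Theorem~\ref{th:opt}, $\cN(\cI,\gd)\le2\gd/(\rho(a)-3\xi)$ for $\gd\ge Bn$. A code of length $N\le(\Gamma_q-\gep)\cN(\cI,\gd)$ therefore has $\gd\ge(\rho(a^*)/2+\xi)N$. It also has $N=O(n^b)$, so $(n+N)^b\le n^{b^2+1}$ for large $n$. Theorem~\ref{th:main} excludes decoders of this size.

For 3), fix a linear code $E$, a user $(V,R)$ and $\beta\in\fq$. Consider the pairs $(Y,VX)$ with $|Y-E(X)|\le\gd$. Those arising with $RX=\beta$ and those arising with $RX\ne\beta$ form two disjoint sets. Both are accepted by nondeterministic circuits whose size is a fixed polynomial in $n+N$. Separators for the $q$ values of $\beta$ combine to give a decoder. So if 3) is false, there is a sequence of such pairs of sets, with $n+N$ strictly increasing, whose separators have no polynomial size bound. Pad the strings to length $(n+N)\lceil\log_2q\rceil$ and take unions along the sequence. This gives sets $A_0$ and $A_1$ as in Hypothesis H.
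\end{proof}

\section{Conclusions}

With coded side information, optimal error correction and efficient decoding can be incompatible, and no choice of code removes the conflict. For scalar packets, Hamming errors and high noise, Hypothesis H implies that the worst-case loss is exactly the passage from excess $a$ to excess $a/(2-a)$. If the hypothesis fails, there is no loss for circuits.

Several questions remain. Our matching bounds require $\gd$ to be at least a large multiple of $n$. For smaller $\gd$, the problem includes that of finding efficiently decodable classical codes of optimal rate and distance. Theorem~\ref{th:dec} concerns the use of a code, and gives no efficient way to find the matrix $L$ from the instance. Finally, our hard instances rely on the side information being coded, and we do not know whether efficient decoding has a price in the uncoded model of \cite{DSC}.

\end{document}
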